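\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\par\textbf{Proof: }}
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{\large\bf High-Power Feedback Gain of Stationary Additive Noise Channels,\\ and Where Communication and Estimation Limits Diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much feedback increases the capacity of a scalar additive noise channel with memory when the average power $P$ is large. The noise may be any stationary ergodic process with finite variance $\sigma^2$ and finite differential entropy rate. For $P\ge\sigma^2$, the gain equals $\gamma/\sqrt P$ to within $2(\sigma^2/P)^{3/4}$. Here $\gamma$ is the largest correlation with the noise attainable by a white Gaussian sequence that is generated strictly causally from it. The constant $\gamma$ is positive exactly when the nonlinear one-step predictor of the noise is not determined by the remote past; otherwise the gain is $o(1/P)$. We evaluate $\gamma$ when the predictor is dominated by the latest innovation, which covers invertible first-order moving averages. We then test the equivalence between feedback communication and estimation that Liu and Elia established for Gaussian channels. Consider invertible linear noise with memory whose i.i.d.\ innovations satisfy a regularity condition, met by the Laplace law and by every law with a Gaussian component. In this class the equivalence holds at high power only for Gaussian innovations. For all the others, an open-loop signal minus any predictor, linear or not, obtains a vanishing fraction of the feedback gain as $P\to\infty$.
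\end{abstract}

\section{Introduction}

A transmitter that sees the past outputs of an additive noise channel also sees the past noise, and if the noise has memory this can raise the capacity. How much is gained, and by what kind of encoder, is well understood for Gaussian noise. The literature relevant here falls roughly into three groups: 1) \emph{Gaussian channels}, with exact formulas and explicit codes; 2) \emph{general channels}, with coding theorems and bounds; and 3) \emph{transport methods}, which shape one probability law into another.

For Gaussian channels, Schalkwijk and Kailath \cite{sk} introduced linear feedback codes, and Cover and Pombra \cite{cp} showed that a linear structure (the CP structure) achieves the finite-horizon capacity. Dembo \cite{dembo} showed that the gain vanishes at high power. Elia \cite{elia} connected the problem to control, Yang \emph{et al.} \cite{ykt} treated it in state space, and Kim \cite{kimma,kim} characterized the stationary capacity. Sabag \emph{et al.} \cite{skh} gave a convex program for state-space noise. See \cite{fay,sxh} for the latest results on optimal schemes.

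Liu and Elia \cite{le} organized the Gaussian theory around the Kalman filter. They showed that an optimal input is an open-loop, message-carrying signal minus its one-step minimum mean-square error (MMSE) prediction at the receiver. The power--rate tradeoff of feedback communication therefore coincides with a tradeoff in estimation. They also observed that subtracting the MMSE prediction remains necessary for \emph{arbitrary} additive noise \cite[Sec.~VIII-D]{le}. This raises two questions: what is the feedback gain for such noise, and does estimation still account for it?

For general channels, multi-letter coding theorems are available \cite{tm,kimcod}. For non-Gaussian additive noise, the bounds of Ihara \cite{ihara} and of Zamir and Erez \cite{ze} compare with Gaussian noise or Gaussian inputs, and do not resolve the feedback gain. For finite-alphabet modulo-additive noise, feedback is useless without an input cost \cite{alajaji} but can help under one \cite{aw}. We are not aware of an earlier determination of the leading term of the gain for general non-Gaussian noise with memory under a power constraint.

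On the transport side, Shayevitz and Feder \cite{sf} used quantile transformations to build feedback codes for memoryless channels. Optimal transport under a causality constraint was developed by Lassalle \cite{lassalle} and by Backhoff \emph{et al.} \cite{bblz}.

This paper shows that a causal transport problem governs the feedback gain at high power. For stationary ergodic noise with finite variance and finite entropy rate, we provide the following.

1) \emph{The feedback gain.} It equals $\gamma/\sqrt P+O(P^{-3/4})$, where $\gamma$ is the value of a strictly causal transport problem from the noise to white Gaussian noise. The error bound is explicit and holds in every finite horizon (Theorem~\ref{thm:gain}).

2) \emph{A dichotomy.} The gain is either of order $P^{-1/2}$ or $o(1/P)$, and the nonlinear MMSE predictor of the noise decides which (Theorem~\ref{thm:dich}).

3) \emph{A closed form.} If the predictor is dominated by the latest innovation, then $\gamma$ is a single expectation. Under strict dominance the input that attains the gain is asymptotically unique (Theorem~\ref{thm:closed}).

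4) \emph{A separation.} For linear noise with non-Gaussian innovations, linear feedback gains only $o(P^{-1/2})$. Under a regularity condition on the innovation density, the same is true of the Liu--Elia structure with an arbitrary signal and an arbitrary nonlinear predictor (Theorem~\ref{thm:sep}). For invertible linear noise with memory in this class, the limitations in communication and estimation thus coincide at high power if and only if the noise is Gaussian.

Section~\ref{sec:ex} gives a motivating example. Sections~\ref{sec:model} and~\ref{sec:cap} describe the channel and the finite-horizon capacities. Section~\ref{sec:gain} computes the gain, Section~\ref{sec:pred} relates it to the predictor, and Section~\ref{sec:sep} proves the separation.

\textbf{Notations:} Logarithms are natural, and $y^n:=(y_1,\dots,y_n)$. We write $h(\cdot)$ for differential entropy and $D(\cdot\|\cdot)$ for relative entropy between laws. For random $n$-vectors, $\ip{A}{B}:=\frac1n\E\sum_t A_tB_t$ and $\|A\|^2:=\ip{A}{A}$; the superscript $n$ is dropped in these expressions. The standard normal distribution function is $\Phi$, and $W$ is the quadratic Wasserstein distance on $\R$. We use two classical results. \emph{Talagrand's inequality} \cite{tal} states that $W^2(\mu,\N(0,1))\le2D(\mu\|\N(0,1))$. \emph{Cram\'er's theorem} \cite{cramer} states that if a sum of two independent random variables is Gaussian, then each is Gaussian or constant.

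\section{Motivating example: first-order moving-average noise}\label{sec:ex}

Let $y_t=u_t+Z_t$ with $Z_t=\ep_t+\alpha\ep_{t-1}$ and $0<\alpha<1$. The $\ep_t$ are i.i.d.\ with mean zero, variance one, finite entropy, and distribution function $F$. The discussion in this section is informal; proofs follow later.

\subsubsection{Gaussian innovations}
By \cite{kimma}, the feedback capacity is $-\log x_0$, where $x_0$ is the positive root of $Px^2=(1-\alpha x)^2(1-x^2)$. This equals $\frac12\log P+\alpha/\sqrt P+O(1/P)$, and the middle term is absent without feedback. It arises because an input close to $\sqrt P\,\ep_{t-1}$ adds coherently to the noise and raises the output variance by about $2\alpha\sqrt P$.

\subsubsection{Other innovations}
The input $\sqrt P\,\ep_{t-1}$ still has the best correlation with the noise. However, it now makes the output non-Gaussian, and the loss of entropy does not vanish as $P$ grows. The remedy is to make the innovation Gaussian first. Put $\xi_t:=\Phi^{-1}(F(\ep_t))$ and send
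\[
u_t=\sqrt{P-v}\;\xi_{t-1}+V_t,
\]
where $V$ is an ordinary Gaussian codeword whose power $v$ is of order $P^{3/4}$. Our results show that this is the right choice:
\[
C_{fb}(P)=\frac12\log(2\pi eP)-h(\ep_0)+\frac{\alpha}{\sqrt P}\int_0^1F^{-1}(x)\Phi^{-1}(x)\,dx+O(P^{-3/4}).
\]
For uniform innovations the integral is $\sqrt{3/\pi}$. Note that the nonlinearity acts on the \emph{noise}, which only the transmitter knows. We will see that, for Laplace innovations for example, no processing of the fed-back \emph{outputs} alone can replace it.

\section{Channel model}\label{sec:model}

\subsection{General additive noise}

The channel is $y_t=u_t+Z_t$ for $t=1,2,\dots$. The input $u_t$ is a function of a uniformly distributed message, independent of the noise, and of $y^{t-1}$. A code of length $n$ must satisfy $\|u\|^2\le P$. We denote by $C_{fb}(P)$ the supremum of the rates achievable with vanishing average error probability, and by $C_{nf}(P)$ the same quantity without feedback. Throughout the paper we assume:

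\textbf{(A1)}: $\{Z_t\}_{t\in\mathbb Z}$ is real, stationary and ergodic, with mean zero, variance $\sigma^2<\infty$, and entropy rate $\bar h:=\lim_n h(Z^n)/n>-\infty$.

Let $\F_t$ be the $\sigma$-field generated by $\{Z_i:i\le t\}$, completed by null sets. We call $\F_{-\infty}:=\bigcap_t\F_t$ the \emph{remote past}. The MMSE predictor of the noise is $\hat Z_t:=\E(Z_t|\F_{t-1})$.

\subsection{Linear noise}

The noise is \emph{linear} if
\begin{equation}\label{eq:lin}
Z_t=\sum_{k\in\mathbb Z}a_k\ep_{t-k},\qquad \sum_k a_k^2<\infty,
\end{equation}
where the innovations $\ep_t$ are i.i.d.\ with mean zero and variance one. It is \emph{invertible} if $a_k=0$ for $k<0$, $a_0\ne0$, and $\ep_t$ is $\F_t$-measurable. This holds for every stable and minimum-phase ARMA filter. Invertible linear noise \emph{has memory} if $a_k\ne0$ for some $k\ge1$. The following assumption is used only where it is stated.

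\textbf{(A2)}: $\ep_0$ has an everywhere positive density $p$, and for all $\delta_1,\delta_2>0$, with $\lambda:=\delta_2/(\delta_1+\delta_2)$,
\[
\inf_{x\in\R}\frac{p(x-\delta_1)^{\lambda}\,p(x+\delta_2)^{1-\lambda}}{p(x)}>0 .
\]

Assumption (A2) holds if $\log p$ is Lipschitz, as for the Laplace, logistic, and Student laws. It holds for Gaussian $p$, where the ratio is constant in $x$. By H\"older's inequality it is preserved under convolution with any probability law. Hence it also holds for every innovation with an independent Gaussian component, however small.

\section{The finite-horizon capacities and the coding structure $\bbS$}\label{sec:cap}

Call a random vector $u^n$ \emph{admissible} if $u_t=f_t(U,Z^{t-1})$ for measurable functions $f_t$ and a random element $U$ independent of the whole noise process. Given $U$, the sequences $Z^t$ and $y^t$ determine each other, so these are exactly the inputs that feedback can produce. Given $U$, the map $Z^n\mapsto y^n$ also preserves Lebesgue measure. Therefore
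\begin{equation}\label{eq:I}
I(U;y^n)=h(y^n)-h(Z^n).
\end{equation}

The \emph{coding structure} $\bbS$ consists of the inputs
\[
u_t=r_t-g_t(y^{t-1}),
\]
where $r^n$ is any random vector independent of the noise and the \emph{feedback generator} $\{g_t\}$ is any sequence of measurable functions. This is the structure of \cite{le} with its Gaussian and linear restrictions removed. If the $g_t$ are linear, then $u^n=v^n+\mathbf BZ^n$ with $\mathbf B$ strictly lower triangular and $v^n$ independent of the noise, and conversely. This is the CP structure with an arbitrary law for $v^n$.

\begin{definition}
Consider the supremum of $\frac1n[h(y^n)-h(Z^n)]$ subject to $\|u\|^2\le P$. Denote it by $C_{fb,n}(P)$ when taken over all admissible inputs, by $C_{est,n}(P)$ over $\bbS$, by $C_{lin,n}(P)$ over $\bbS$ with linear $g_t$, and by $C_{nf,n}(P)$ over $\bbS$ with $g_t=0$. Let $C_{est}:=\limsup_nC_{est,n}$ and $C_{lin}:=\limsup_nC_{lin,n}$.
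\end{definition}

The quantity $C_{est,n}$ is a limitation in estimation. In $\bbS$, the outputs $y^t$ and the open-loop observations $\bar y^t:=r^t+Z^t$ determine each other. The rate is thus $I(r^n;\bar y^n)/n$ whatever the feedback generator, and the least power is the time-averaged MMSE of predicting $r_t$ from $\bar y^{t-1}$. So $C_{est,n}(P)$ is the largest information per sample that noisy observations can carry about a signal whose one-step prediction MMSE is at most $P$. This is the estimation tradeoff of \cite[Sec.~VII-C]{le}, with smoothing performance measured by mutual information.

Clearly $C_{nf,n}\le C_{lin,n}\le C_{est,n}\le C_{fb,n}$. For Gaussian noise the last three are equal \cite{cp,le}. The next proposition is of a standard kind (cf.\ \cite{tm,kimcod}).

\begin{prop}\label{prop:coding}
$C_{fb}(P)=\lim_nC_{fb,n}(P)$ and $C_{nf}(P)=\lim_nC_{nf,n}(P)$.
\end{prop}

\pf See Appendix~\ref{app:coding}.\epf

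For later use, put $s:=\sigma/\sqrt P$ and $\Delta(u):=\frac1nh(y^n)-\frac12\log(2\pi eP)$. The definition of relative entropy gives
\begin{equation}\label{eq:key}
\Delta(u)=\frac{\|u\|^2-P}{2P}+\frac{\ip{u}{Z}}{P}+\frac{s^2}{2}-\frac1nD\big(y^n\,\|\,\N(0,P\mathbf I)\big).
\end{equation}
Thus an input is rewarded for its correlation with the noise, and penalized when the output is not white Gaussian.

\section{Connection between the feedback gain and causal transport}\label{sec:gain}

\subsection{Expression for the feedback gain}

\begin{definition}
$\gamma_n:=\sup\{\ip{G}{Z}:\ G^n\text{ is admissible and }G^n\sim\N(0,\mathbf I)\}$.
\end{definition}

We have $0\le\gamma_n\le\sigma$. Since $\|G-Z\|^2=1+\sigma^2-2\ip{G}{Z}$, this is a quadratic transport problem in which the coupling must be strictly causal.

\begin{theorem}\label{thm:gain}
Assume (A1), and let $P\ge\sigma^2$.

i) For every $n$,
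\begin{gather}
0\le C_{nf,n}(P)-\frac12\log(2\pi eP)+\frac1nh(Z^n)\le\frac{\sigma^2}{2P},\label{eq:nf}\\
\left|C_{fb,n}(P)-C_{nf,n}(P)-\frac{\gamma_n}{\sqrt P}\right|\le2\left(\frac{\sigma^2}{P}\right)^{3/4}.\label{eq:gain}
\end{gather}

ii) The limit $\gamma:=\lim_n\gamma_n$ exists, and (\ref{eq:gain}) holds for $C_{fb}$, $C_{nf}$, and $\gamma$. In particular,
\[
C_{fb}(P)=\frac12\log(2\pi eP)-\bar h+\frac{\gamma}{\sqrt P}+O(P^{-3/4}).
\]
\end{theorem}

\begin{remark}\rm
The error in (\ref{eq:gain}) depends on the noise only through its variance. No smoothness, mixing rate, or state-space model is needed. If $\gamma>0$, feedback strictly increases the capacity for all $P>16\sigma^6/\gamma^4$.
\end{remark}

\subsection{Two lemmas and the proof}

The first lemma controls the effect of a dependent perturbation after Gaussian smoothing. Estimates of this kind appear in \cite{ze,pw}.

\begin{lemma}\label{lem:pert}
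Let $A,B$ be random $n$-vectors with finite second moments, and let $V\sim\N(0,v\mathbf I)$ be independent of $(A,B)$. Then

i) $D(A+B+V\,\|\,A+V)\le n\|B\|^2/(2v)$;

ii) $h(A+B)\le h(A+V)+n\|B\|^2/(2v)$.
\end{lemma}

\pf i) Given $(A,B)$, the two laws are Gaussian, with relative entropy $\sum_tB_t^2/(2v)$. Average, and use the joint convexity of relative entropy.

ii) We may assume $h(A+B)>-\infty$. Expanding $I(A+B;A+V)$ in both ways gives
\[
h(A+B)-h(B-V)\le I(A+B;A+V)\le h(A+V)-h(V).
\]
Finally, $h(B-V)-h(V)\le\frac n2\log(1+\|B\|^2/v)\le n\|B\|^2/(2v)$.\epf

The second lemma rounds a nearly white Gaussian input to an exactly white Gaussian one without violating causality. It uses Rosenblatt's transformation \cite{rosen}, as in the proof in \cite{tal}.

\begin{lemma}\label{lem:round}
If $x^n$ is admissible and $D(x^n\|\N(0,\mathbf I))\le nd$, then there is an admissible $G^n\sim\N(0,\mathbf I)$ with $\|x-G\|^2\le2d$. Consequently $\ip{x}{Z}\le\gamma_n+\sigma\sqrt{2d}$.
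\end{lemma}

\pf The vector $x^n$ has a density. Let $F_t(\cdot|x^{t-1})$ be the conditional distribution function of $x_t$, and put $G_t:=\Phi^{-1}(F_t(x_t|x^{t-1}))$. Then $G_t$ is standard normal, independent of $x^{t-1}$, and a function of $x^t$. Hence $G^n$ is admissible and has law $\N(0,\mathbf I)$.

Given $x^{t-1}$, the pair $(x_t,G_t)$ is monotonically coupled, so it attains the distance $W$. Talagrand's inequality and the chain rule for relative entropy yield $\|x-G\|^2\le2d$. The last claim follows from the Cauchy--Schwarz inequality.\epf

\textbf{Proof of Theorem~\ref{thm:gain}: } i) Note that $s\le1$. Without feedback $\ip{u}{Z}=0$, so (\ref{eq:key}) gives $\Delta(u)\le s^2/2$. An open-loop input $u^n\sim\N(0,P\mathbf I)$ has $h(y^n)\ge h(u^n)$, that is, $\Delta(u)\ge0$. This proves (\ref{eq:nf}).

\emph{Achievability.} Take an admissible $G^n\sim\N(0,\mathbf I)$ with $\ip{G}{Z}\ge0$. Let $\delta:=\sqrt{s/2}$ and
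\[
u^n:=\sqrt{(1-\delta)P}\,G^n+V,
\]
where $V\sim\N(0,\delta P\mathbf I)$ is independent of everything else. This input is admissible and has law $\N(0,P\mathbf I)$. By Lemma~\ref{lem:pert} i) with $B=Z^n$, we have $\frac1nD(y^n\|\N(0,P\mathbf I))\le s^2/(2\delta)$. Since $\sqrt{1-\delta}\ge1-\delta$ and $\ip{G}{Z}\le\sigma$, (\ref{eq:key}) gives
\[
\Delta(u)-\frac{s^2}{2}\ge\frac{\ip{G}{Z}}{\sqrt P}-\delta s-\frac{s^2}{2\delta}=\frac{\ip{G}{Z}}{\sqrt P}-\sqrt2\,s^{3/2}.
\]
Taking the supremum over $G^n$ and using (\ref{eq:nf}), we obtain the lower bound in (\ref{eq:gain}).

\emph{Converse.} Let $u^n$ be admissible with $\|u\|^2\le P$. It suffices to consider $\Delta(u)\ge0$. Let $V\sim\N(0,v\mathbf I)$ be independent of everything else, with $v:=\sigma\sqrt P$, and put $x^n:=(u^n+V)/\sqrt P$. Lemma~\ref{lem:pert} ii) gives $h(u^n+V)\ge h(y^n)-n\sigma^2/(2v)$. Therefore
\begin{align*}
\frac1nD(x^n\|\N(0,\mathbf I))&=\frac12\log(2\pi P)+\frac{\|u\|^2+v}{2P}-\frac1nh(u^n+V)\\
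&\le\frac{v}{2P}+\frac{\sigma^2}{2v}-\Delta(u)\le s.
\end{align*}
Let $G^n$ be given by Lemma~\ref{lem:round}. We have $\ip{x}{Z}=\ip{u}{Z}/\sqrt P$ and $\|x-u/\sqrt P\|^2=s$. With (\ref{eq:key}) this gives
\begin{equation}\label{eq:conv}
\left\|\frac{u}{\sqrt P}-G\right\|\le3\sqrt s,\qquad
\Delta(u)\le\frac{\ip{G}{Z}}{\sqrt P}+\sqrt2\,s^{3/2}+\frac{s^2}{2}\le\frac{\ip{G}{Z}}{\sqrt P}+2s^{3/2}.
\end{equation}
Since $\ip{G}{Z}\le\gamma_n$, this and (\ref{eq:nf}) prove the upper bound in (\ref{eq:gain}).

ii) By (\ref{eq:gain}) and Proposition~\ref{prop:coding}, $\limsup_n\gamma_n-\liminf_n\gamma_n\le4\sigma^{3/2}P^{-1/4}$ for every $P\ge\sigma^2$. Hence $\gamma_n$ converges. Now let $n\to\infty$ in i).\epf

\section{Role of the MMSE predictor}\label{sec:pred}

We first note that the infinite past of the noise may be used in bounding $\gamma$ from below.

\begin{lemma}\label{lem:stat}
Let $U=\{U_t\}$ be an i.i.d.\ sequence independent of the noise. Let $G_0$ be a function of $U$ and $\{Z_i:i<0\}$, and suppose that its time shifts $\{G_t\}$ are i.i.d.\ standard normal. Then $\gamma\ge\E G_0Z_0$.
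\end{lemma}

\pf Fix $\delta>0$. By martingale convergence there is $L$ such that $G_t':=\E(G_t|U,Z_{t-L},\dots,Z_{t-1})$ satisfies $\E(G_t-G_t')^2\le\delta^4$. Reset $G'_t:=0$ for $t\le L$. Then $G'$ is admissible, and $\|G-G'\|^2\le2\delta^4$ for large $n$.

Let $V\sim\N(0,\delta^2\mathbf I)$ be independent of everything else, and put $x:=(G'+V)/\sqrt{1+\delta^2}$. Lemma~\ref{lem:pert} i) with $A=G$ and $B=G'-G$ gives $D(x^n\|\N(0,\mathbf I))\le n\delta^2$. By Lemma~\ref{lem:round},
\[
\E G_0Z_0-\sqrt2\,\sigma\delta^2\le\ip{G'}{Z}\le\sqrt{1+\delta^2}\,(\gamma_n+\sqrt2\,\sigma\delta).
\]
Let $n\to\infty$ and then $\delta\to0$.\epf

\subsection{Necessary and sufficient condition for a gain of order $P^{-1/2}$}

\begin{theorem}\label{thm:dich}
Assume (A1).

i) If $\hat Z_0$ is not $\F_{-\infty}$-measurable, then $\gamma>0$.

ii) If $\hat Z_0$ is $\F_{-\infty}$-measurable, then $\gamma=0$ and $C_{fb}(P)-C_{nf}(P)=o(1/P)$.
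\end{theorem}

\begin{remark}\rm
When the remote past is trivial, $\gamma=0$ exactly for martingale difference noise. The criterion cannot be read from the spectrum, and it depends on the direction of time. For example, let $Z_t=\ep_t(2+\tanh\ep_{t-1})$ with i.i.d.\ standard normal $\ep_t$. This is a martingale difference, so its gain is $o(1/P)$. The reversed process $\{Z_{-t}\}$ is also white, has a trivial remote past, and has the same entropy rate and non-feedback capacity. Its predictor is nonzero because $\E Z_0Z_1^2>0$, so its gain is of order $P^{-1/2}$.
\end{remark}

\pf i) The reverse martingale $m_k:=\E(Z_0|\F_{-k})$ converges to $\E(Z_0|\F_{-\infty})$, which differs from $m_1$. Hence $m_k\ne m_{k+1}$ for some $k\ge1$. Let $F$ be the conditional distribution function of $m_k$ given $\F_{-k-1}$, let the $U_t$ be i.i.d.\ uniform on $(0,1)$, and put
\[
G_0:=\Phi^{-1}\big((1-U_0)F(m_k-)+U_0F(m_k)\big).
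\]
Then $G_0$ is standard normal and independent of $(\F_{-k-1},\{U_t\}_{t<0})$, which determines all its earlier shifts. So $\{G_t\}$ is i.i.d.

Given $\F_{-k-1}$, the variable $m_k$ is a nondecreasing function of $G_0$, and with positive probability this function is not constant. Therefore $\E G_0Z_0=\E G_0m_k>0$, and Lemma~\ref{lem:stat} applies.

ii) The remote past is shift invariant, so every $\hat Z_t$ is $\F_0$-measurable. Let $e_t:=Z_t-\hat Z_t$, with variance $\sigma_e^2$. The increments $h(Z^{m+1})-h(Z^m)$ decrease to $\bar h$, so
\[
I(Z^n;\F_0)=\lim_{m\to\infty}\big[h(Z^n)+h(Z^m)-h(Z^{m+n})\big]=h(Z^n)-n\bar h=o(n).
\]
For an admissible input, $y^n$ is a function of $(U,Z^n)$, and hence $I(y^n;\F_0)\le I(Z^n;\F_0)$. Also $\E u_te_t=0$. Thus, uniformly over inputs with $\|u\|^2\le P$,
\[
h(y^n)\le h(u^n+e^n|\F_0)+o(n)\le\frac n2\log\big(2\pi e(P+\sigma_e^2)\big)+o(n).
\]
This shows that $C_{fb}(P)\le\frac12\log(2\pi eP)-\bar h+\sigma_e^2/(2P)$.

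Now take an open-loop i.i.d.\ $\N(0,P)$ input. Conditioning on the past inputs and noise gives $h(y^n)\ge nh(y_1|\F_0)$, that is, $\Delta(u)\ge I(Z_1;y_1|\F_0)$. For any variable $X$ of finite variance that is independent of $u_1$, $P\,I(X;X+u_1)\to\frac12\mathrm{Var}(X)$ as $P\to\infty$ \cite[Lemma~1]{gsv}. Apply this to the conditional law of $Z_1$ given $\F_0$ and use Fatou's lemma. We obtain
\[
C_{nf}(P)\ge\frac12\log(2\pi eP)-\bar h+\frac{\sigma_e^2-o(1)}{2P}.
\]
The gain is therefore $o(1/P)$, and $\gamma=0$ by Theorem~\ref{thm:gain}.\epf

\subsection{A closed form, and the necessary structure of the input}

Suppose that the noise has a standard normal innovation sequence: an i.i.d.\ $\N(0,1)$ sequence $\{\xi_t\}$, jointly stationary with the noise, such that $\{\xi_i:i\le t\}$ generates $\F_t$. Write
\[
\hat Z_t=\psi\big(\xi_{t-1};(\xi_{t-2},\xi_{t-3},\dots)\big).
\]
We say that \emph{the latest innovation dominates} if there are $m\ge0$ and $L_k\ge0$, with $L:=\sum_{k\ge1}L_k\le m/2$, such that
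\[
x\mapsto\psi(x;b)-mx\ \text{ is nondecreasing},\qquad|\psi(x;b)-\psi(x;b')|\le\sum_{k\ge1}L_k|b_k-b_k'|,
\]
for all real $x$ and all sequences $b,b'$ in a set of full Gaussian measure.

\begin{theorem}\label{thm:closed}
Assume (A1), and assume that the latest innovation dominates.

i) $\gamma=\E\,\xi_{-1}Z_0$.

ii) Suppose that $L<m/2$. If $n\to\infty$, $P\to\infty$, and admissible inputs with $\|u\|^2\le P$ attain the rate $C_{fb,n}(P)-o(P^{-1/2})$, then $\frac1n\sum_{t=1}^n\E(u_t/\sqrt P-\xi_{t-1})^2\to0$.
\end{theorem}

\begin{remark}\rm
For smooth $\psi$, Gaussian integration by parts gives $\gamma=\E\,\partial\psi/\partial x$. This is the mean gain with which the predictor responds to a new innovation, a nonlinear counterpart of the Kalman gain. Optimality of such triangular maps in other causal transport problems, under other hypotheses, is studied in \cite{bblz}.
\end{remark}

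\pf Lemma~\ref{lem:stat} with $G_t=\xi_{t-1}$ gives $\gamma\ge\E\xi_{-1}Z_0$. For the converse, let $G^n\sim\N(0,\mathbf I)$ be admissible. Extend it to $t\le0$ by i.i.d.\ standard normal variables independent of everything else, and put $d_t:=G_t-\xi_{t-1}$.

Fix $1\le t\le n$ and let $b:=(G_{t-1},G_{t-2},\dots)$. This sequence is independent of $G_t$ by whiteness, and of $\xi_{t-1}$ by strict causality. So, given $b$, both $G_t$ and $\xi_{t-1}$ are standard normal. Among couplings of two fixed laws the monotone one has the largest correlation. Hence
\[
\E\,d_t\big(\psi(\xi_{t-1};b)-m\xi_{t-1}\big)\le0.
\]
We also have $\E d_t\xi_{t-1}=-\frac12\E d_t^2$ and $\E d_tZ_t=\E d_t\hat Z_t$. The Lipschitz condition then yields
\[
\E d_tZ_t\le-\frac m2\E d_t^2+\sum_{k\ge1}L_k\,\E|d_td_{t-k}|.
\]
Sum over $t$, using $|d_td_{t-k}|\le(d_t^2+d_{t-k}^2)/2$ and $\E d_t^2=2$ for $t\le0$. We get
\begin{equation}\label{eq:stab}
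\ip{G}{Z}\le\E\xi_{-1}Z_0-\Big(\frac m2-L\Big)\|d\|^2+\frac1n\sum_{k\ge1}L_k\min(k,n).
\end{equation}
The last term tends to zero, which proves i).

For ii), note that $\gamma\ge m>0$ and that $\sqrt P\,\Delta(u)\to\gamma$ by Theorem~\ref{thm:gain}. The vector $G^n$ in (\ref{eq:conv}) therefore satisfies $\ip{G}{Z}\ge\gamma-o(1)$. Then (\ref{eq:stab}) forces $\|d\|\to0$, and (\ref{eq:conv}) completes the proof.\epf

\begin{coro}\label{cor:ma}
Consider invertible linear noise satisfying (A1), and let $q:=F^{-1}\circ\Phi$, where $F$ is the distribution function of $\ep_0$. Suppose that $a_k=0$ for all $k\ge2$, or that all difference quotients of $q$ lie in $[m_0,M_0]$ and $2M_0\sum_{k\ge2}|a_k|\le m_0|a_1|$. Then
\[
\gamma=|a_1|\int_0^1F^{-1}(x)\Phi^{-1}(x)\,dx.
\]
\end{coro}

\pf Here $h(a_0\ep_0)=\bar h>-\infty$, so $F$ is continuous. Take $\xi_t=\pm\Phi^{-1}(F(\ep_t))$, with the sign of $a_1$. Theorem~\ref{thm:closed} applies with $m=L=0$ in the first case, and with $m=m_0|a_1|$ and $L_k=M_0|a_{k+1}|$ in the second.\epf

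\section{Separation of the fundamental limitations}\label{sec:sep}

\begin{theorem}\label{thm:sep}
Consider linear noise (\ref{eq:lin}) satisfying (A1), with non-Gaussian innovations. As $P\to\infty$, uniformly in $n$:

i) $C_{lin,n}(P)-C_{nf,n}(P)=o(P^{-1/2})$;

ii) if (A2) holds, then $C_{est,n}(P)-C_{nf,n}(P)=o(P^{-1/2})$.
\end{theorem}

\begin{coro}\label{cor:iff}
Consider invertible linear noise with memory satisfying (A1) and (A2). If the innovations are Gaussian, then $C_{est}(P)=C_{fb}(P)$ for all $P$. Otherwise
\[
\lim_{P\to\infty}\frac{C_{est}(P)-C_{nf}(P)}{C_{fb}(P)-C_{nf}(P)}=0 .
\]
The same holds for $C_{lin}$ without (A2).
\end{coro}

\begin{remark}\rm
The MMSE predictor at the receiver, which is necessary by \cite{le}, is thus far from sufficient. The change is also abrupt. Add to Gaussian innovations an arbitrarily weak independent non-Gaussian component of finite variance. Then (A2) holds, and the share of the high-power gain obtained by $\bbS$ falls from one to zero.
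\end{remark}

The proof rests on a stable, conditional form of Cram\'er's theorem. It says that an estimation error which is nearly Gaussian given the observations is nearly uncorrelated with a regular non-Gaussian noise source. It is related in spirit to the identifiability of additive noise models in causal inference \cite{hoyer}.

\begin{lemma}\label{lem:cramer}
Let $\ep$ be non-Gaussian, with mean zero, variance one, and a density satisfying (A2). For every $\theta>0$ there is $\eta>0$, depending only on $\theta$ and the law of $\ep$, with the following property. Let $(w,r)\in\R^\ell\times\R$ be independent of $\ep$, let $c\in\R^\ell$ be deterministic, and let $g$ be measurable. Put $Y:=w+\ep c$ and $X:=r-g(Y)$. Then
\[
\E\,W^2\big(\mathrm{law}(X|Y),\N(0,1)\big)\le\eta\quad\Longrightarrow\quad|\E X\ep|\le\theta .
\]
\end{lemma}

\pf See Appendix~\ref{app:cramer}.\epf

\textbf{Proof of Theorem~\ref{thm:sep}: } Let $P\ge\sigma^2$, and take an input in $\bbS$ with $\|u\|^2\le P$. By (\ref{eq:nf}), it suffices to bound $\Delta(u)$, and we may assume $\Delta(u)\ge0$. Then (\ref{eq:key}) gives $\frac1nD(y^n\|\N(0,P\mathbf I))\le s+s^2/2\le2s$. Put
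\[
X_t:=u_t/\sqrt P,\qquad\eta_t:=\E\,W^2\big(\mathrm{law}(X_t|y^{t-1}),\N(0,1)\big),\qquad b_{t,j}:=\E X_t\ep_j .
\]
Apply Talagrand's inequality to the conditional law of $y_t/\sqrt P=X_t+Z_t/\sqrt P$. The chain rule and the triangle inequality for $W$ then give
\begin{equation}\label{eq:eta}
\frac1n\sum_t\eta_t\le2\cdot4s+2s^2\le10s .
\end{equation}

We claim that for each $\theta>0$ there is $\eta>0$, depending only on $\theta$ and the innovation law, such that $\eta_t\le\eta$ implies $|b_{t,j}|\le\theta$ for all $j$.

In case ii), this is Lemma~\ref{lem:cramer} with $\ep=\ep_j$, $Y=\bar y^{t-1}$, $c=(a_{i-j})_{1\le i<t}$, and $r=r_t/\sqrt P$. Here we use that $\bar y^{t-1}$ and $y^{t-1}$ determine each other.

In case i), $X_t=b_{t,j}\ep_j+R$ with $R$ independent of $\ep_j$. If the claim failed, a sequence of such sums with $|b_{t,j}|>\theta$ would converge to $\N(0,1)$ in the distance $W$. The coefficients and the second moments of $R$ would be bounded. A subsequential limit would then exhibit a nonzero multiple of $\ep_0$ as an independent summand of a Gaussian variable, contradicting Cram\'er's theorem.

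By (\ref{eq:eta}), the fraction of times with $\eta_t>\eta$ is at most $10s/\eta$. Bessel's inequality gives $\sum_jb_{t,j}^2\le\E X_t^2$, and $\|X\|\le1$. Since $\E X_tZ_t=\sum_ka_kb_{t,t-k}$, the Cauchy--Schwarz inequality yields, for every $K$,
\[
\ip{X}{Z}\le\Big(\theta+\sqrt{10s/\eta}\Big)\sum_{|k|\le K}|a_k|+\Big(\sum_{|k|>K}a_k^2\Big)^{1/2}.
\]
By (\ref{eq:key}), $\sqrt P\,\Delta(u)\le\ip{X}{Z}+\sigma s/2$. These bounds depend neither on $n$ nor on the input. Let $P\to\infty$, then $\theta\to0$, and then $K\to\infty$.\epf

\textbf{Proof of Corollary~\ref{cor:iff}: } The Gaussian case is due to \cite{cp,le}. In general, $\hat Z_0=\sum_{k\ge1}a_k\ep_{-k}$ is not constant, while $\F_{-\infty}$ is trivial by Kolmogorov's zero--one law. Hence $\gamma>0$ by Theorem~\ref{thm:dich}. Now compare Theorems~\ref{thm:gain} and~\ref{thm:sep}.\epf

\section{Conclusions and future work}

For stationary ergodic noise with finite variance and entropy rate, we identified the high-power feedback gain with the value of a strictly causal transport problem. The MMSE predictor of the noise determines whether this value is positive. For regular non-Gaussian invertible linear noise with memory, the estimation-based structure $\bbS$ misses the leading term entirely. That term is attained by transmitting a white Gaussian sequence computed from the past noise, together with a weak ordinary codeword.

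Several questions are left open. We have not determined the capacity at a fixed power, and we do not claim that the exponent $3/4$ is best possible. When $\gamma$ is positive, we have evaluated it only in the setting of Theorem~\ref{thm:closed}. Finally, we do not know whether (A2) can be removed from Theorem~\ref{thm:sep} ii); uniform innovations are a natural test case.

\appendices

\section{Proof of Proposition~\ref{prop:coding}}\label{app:coding}

A code defines an admissible input, with $U$ equal to the message. Fano's inequality and (\ref{eq:I}) give $C_{fb}\le\liminf_nC_{fb,n}$. It remains to show that $C_{fb}\ge C_{fb,n}$ for each fixed $n$.

Take an admissible $u^n$ with $\|u\|^2\le P$, and express $u_t$ as a function of $(U,y^{t-1})$. The information density $i(U,y^n):=\log[p(y^n|U)/p(y^n)]$ is integrable, with mean $J:=h(y^n)-h(Z^n)$. We apply this rule on $nk$ blocks of length $n$. Each message is assigned $nk$ independent copies of $U$, one per block.

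The noise need not be ergodic under shifts by $n$, so we stagger the blocks, following Gallager \cite{gallager} (see also \cite{kimcod}). Send $k$ consecutive blocks, leave one slot idle, and repeat this pattern $n$ times. The $n$ groups then start at all $n$ residues modulo $n$.

Let $T$ be the shift acting on the noise together with an independent i.i.d.\ sequence of copies of $U$; it is ergodic. Let $\varphi$ be the information density or the energy of the first block. By the mean ergodic theorem, $\frac1k\sum_{j<k}\varphi\circ T^{a+jn}\to\varphi^*\circ T^a$ in $L^1$, uniformly in $a$, where $\varphi^*$ is $T^n$-invariant. The average of $\varphi^*\circ T^a$ over the residues is $T$-invariant, so it equals $\E\varphi$. Hence, for the transmitted message, the averages of information density and energy over all blocks converge in probability to $J$ and to a value at most $nP$.

Fix $\delta>0$. The decoder looks for a unique message whose total information density exceeds $nk(J-\delta)$. For a message that was not sent, the exponential of this total has conditional mean at most one given the outputs. Such a message therefore passes with probability at most $e^{-nk(J-\delta)}$. So $\lfloor e^{nk(J-2\delta)}\rfloor$ messages are decoded reliably.

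For a large code length $N$, take $k=\lfloor N/((1+\delta)n^2)\rfloor$ and pad with idle slots. Let the encoder fall silent if its energy would exceed $NP$; this has vanishing probability. Some realization of the random codebook then has vanishing error probability and satisfies the power constraint. Letting $\delta\to0$ gives the rate $J/n$. The same argument with open-loop inputs gives the statement for $C_{nf}$.\epf

\section{Proof of Lemma~\ref{lem:cramer}}\label{app:cramer}

Suppose that the lemma fails. Then there is a sequence of instances, whose index we suppress, with $\E W^2(\mathrm{law}(X|Y),\N(0,1))\to0$ and $|\E X\ep|>\theta$. In particular, $\E X^2$ is bounded. For $\delta\in\R$ define
\[
\Gamma(\delta):=g(Y+\delta c)-g(Y),\qquad\Lambda_\delta:=\frac{p(\ep+\delta)}{p(\ep)},\qquad M_\delta:=\E(\Lambda_\delta|Y).
\]
We show that $\Gamma$ is asymptotically linear, and then that its slope vanishes.

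\emph{Step 1: Shifted conditional laws.} Let $Q_\delta$ be the probability measure with density $\Lambda_\delta$ with respect to the original measure $\Prob$. Under $Q_\delta$, the variable $\ep+\delta$ has density $p$ and is independent of $(w,r)$. Hence $(X-\Gamma(\delta),Y+\delta c)$ has under $Q_\delta$ the law that $(X,Y)$ has under $\Prob$. The $Q_\delta$-conditional law of $X$ given $Y$ is
\[
\kappa_\delta(A):=\E(\Lambda_\delta1_{\{X\in A\}}|Y)/M_\delta .
\]
It follows that
\begin{equation}\label{eq:kappa}
W\big(\kappa_\delta,\N(\Gamma(\delta),1)\big)\to0
\end{equation}
in $Q_\delta$-probability. For any event $E$ and any $\tau>0$, $\Prob(E)\le\Prob(\Lambda_\delta<\tau)+Q_\delta(E)/\tau$. Since $\Lambda_\delta$ is positive and its law is fixed, (\ref{eq:kappa}) also holds in $\Prob$-probability.

\emph{Step 2: Asymptotic linearity.} Fix $\delta_1,\delta_2>0$, with $\lambda$ as in (A2). Then $\Lambda_{-\delta_1}^\lambda\Lambda_{\delta_2}^{1-\lambda}\ge k_0$ for a constant $k_0>0$. Apply H\"older's inequality under the conditional law of $(X,\ep)$ given $Y$. Almost surely, for all Borel sets $A$,
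\begin{equation}\label{eq:holder}
\kappa_0(A)\le K\,\kappa_{-\delta_1}(A)^\lambda\,\kappa_{\delta_2}(A)^{1-\lambda},\qquad K:=k_0^{-1}M_{-\delta_1}^\lambda M_{\delta_2}^{1-\lambda}.
\end{equation}
The factor $K$ is bounded in probability because $\E M_\delta=1$.

Consider any sequence of outcomes along which $K$ is at most a constant $K_0$ and the distances (\ref{eq:kappa}) for $\delta=0,-\delta_1,\delta_2$ tend to zero. Taking $A=[-1,1]$ shows that $\Gamma(-\delta_1)$ and $\Gamma(\delta_2)$ stay bounded. Let $(\beta_1,\beta_2)$ be a limit point of this pair. Pass to the limit in (\ref{eq:holder}) for intervals $A$, and then shrink $A$ to a point $x$. Comparing the Gaussian densities gives
\[
1\le K_0\exp\Big(x\big(\lambda\beta_1+(1-\lambda)\beta_2\big)-\tfrac12\big(\lambda\beta_1^2+(1-\lambda)\beta_2^2\big)\Big)\quad\text{for all }x\in\R .
\]
This forces $\lambda\beta_1+(1-\lambda)\beta_2=0$.

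Since this holds along every such sequence of outcomes, each $\Gamma(\delta)$ is bounded in probability, and $\delta_2\Gamma(-\delta_1)+\delta_1\Gamma(\delta_2)\to0$ in probability. Put $B:=\Gamma(1)$, a function of $Y$. Taking first $\delta_2=1$ and then $\delta_1=1$, we obtain
\begin{equation}\label{eq:linear}
\Gamma(\delta)-\delta B\to0\quad\text{in probability, for every }\delta\in\R .
\end{equation}

\emph{Step 3: Resampling.} Let $\ep'$ be a copy of $\ep$ independent of everything else, and put $\delta':=\ep'-\ep$. Then (\ref{eq:linear}) holds at the random point $\delta'$ as well. Indeed, let $E_\delta:=\{|\Gamma(\delta)-\delta B|>\tau\}$. Given $(w,r,\ep)$, the density of $\delta'$ is $p(\cdot+\ep)$. So for every $H>0$,
\[
\Prob(E_{\delta'})\le\Prob(|\delta'|>H)+\Prob(p(\ep')>H)+H\int_{-H}^{H}\Prob(E_\delta)\,d\delta .
\]
The integral tends to zero by dominated convergence, and the other two terms are small for large $H$. The same argument applies at $\delta'+1$.

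Define $Y':=w+\ep'c$, $X':=r-g(Y')$, and $B':=g(Y'+c)-g(Y')$. Then $X'=X-\Gamma(\delta')$ and $B'=\Gamma(\delta'+1)-\Gamma(\delta')$. With $R:=X+B\ep$, we conclude that
\begin{equation}\label{eq:res}
X'-(R-B\ep')\to0,\qquad B'-B\to0\qquad\text{in probability}.
\end{equation}

\emph{Step 4: The slope vanishes.} The vectors $(R,B,\ep',X',B')$ are tight. Consider any subsequential limit in law, denoted by the same letters. The pair $(R,B)$ is independent of $\ep'$ before the limit, and hence in the limit. The pair $(X',Y')$ has the law of $(X,Y)$, and $B'$ is a function of $Y'$. So in the limit $X'$ is standard normal and independent of $B'$.

By (\ref{eq:res}), the limit satisfies $B'=B$ and $X'=R-B\ep'$. Given $B=\beta$, a standard normal variable is thus the sum of the independent variables $R$ and $-\beta\ep'$. Since $\ep'$ is not Gaussian, Cram\'er's theorem gives $\beta=0$.

Hence $B\to0$, and by (\ref{eq:res}) also $X'-X\to0$, in probability. As $X$ is independent of $\ep'$,
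\[
\E X\ep=\E X'\ep'=\E(X'-X)\ep' .
\]
The right side tends to zero, because $X'-X$ is bounded in $L^2$ and tends to zero in probability, while $\ep'$ has a fixed square-integrable law. This contradicts $|\E X\ep|>\theta$.\epf

\end{document}
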